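# Step Sizes for Strong Convergence to Common Solutions of Inverse Strongly Monotone Variational Inequalities without a Halpern Anchor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study projection schemes with constant parameters and no anchor for finitely many inverse strongly monotone variational inequalities that have a common solution in a Hilbert space. Whether all orbits of such a scheme converge strongly depends only on the ratios of the total step sizes given to the mappings. In a separable space the successful ratios form a $G_\delta$ set. We prove that every $G_\delta$ set occurs in $\ell^2$, even when all mappings but one are linear. For example, there are two firmly nonexpansive mappings whose convex combination has strongly convergent iterates from every point exactly when the weight is irrational. In contrast, the step size of an angle-bounded mapping, such as a gradient, has no influence. This condition is exact for a linear inverse strongly monotone operator on the whole space: if it is not angle-bounded, then every $G_\delta$ set occurs for a suitable second mapping.

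2020 *Mathematics Subject Classification*: 47H05, 47H09, 47J20, 47J25.

*Keywords*: Variational inequality; Common solution; Inverse strongly monotone mapping; Angle-bounded mapping; Strong convergence.

## 1. Introduction

Variational inequalities, which go back to Stampacchia [1], give a common form to constrained minimization, complementarity and fixed point problems. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $A:C\to H$ put

$$\Omega[VI(C,A)]=\{z\in C:\langle Az,x-z\rangle\ge0\text{ for all }x\in C\}.$$

The choice $A=I-S$ gives the fixed point set of a nonexpansive mapping $S:C\to C$. We consider the common solution problem [2]:

$$\text{find } z\in\Omega:=\bigcap_{i=1}^m\Omega[VI(C,A_i)],\tag{1}$$

where each $A_i:C\to H$ is $\alpha_i$-inverse strongly monotone. We assume throughout that $\Omega\neq\emptyset$.

In 2003, Takahashi and Toyoda [3] gave a weakly convergent method for one variational inequality and one fixed point problem. In 2005, Iiduka and Takahashi [4] obtained strong convergence by adding the anchor of Halpern [5]. In 2019, Sahu, Kumar and Wen [6] combined the anchor with the S-iteration of [7] and treated two inverse strongly monotone mappings:

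$$\begin{cases}x_{n+1}=\beta_nSP_C(x_n-s_nAx_n)+(1-\beta_n)SP_C(y_n-t_nBy_n),\\ y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n.\end{cases}\tag{2}$$

Here $f$ is a contraction. For suitable $\alpha_n\to0$, their theorem gives strong convergence for every admissible constant choice of $\beta_n,s_n,t_n$.

The anchor thus hides any effect that these three parameters may have on strong convergence. If we remove it and take $S=I$, we obtain

$$x_{n+1}=\beta P_C(x_n-sAx_n)+(1-\beta)P_C(x_n-tBx_n).\tag{3}$$

The iterates of (3) converge weakly. That strong convergence can fail for methods of this kind is known from Genel and Lindenstrauss [8], Güler [9], Hundal [10], and Bauschke, Matoušková and Reich [11]; see [12] for recent examples. Regularity assumptions restore strong convergence for whole classes of methods at once [13]. For mappings of contractive type, many iteration processes are known to be equivalent [14, 15]. These results leave a basic question open. For given $A$ and $B$, is strong convergence of (3) a property of the problem, or can it be gained and lost by tuning $\beta,s,t$?

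The purpose of this paper is to answer this question for all constant-parameter schemes built from the mappings $P_C(I-sA_i)$ by compositions and convex combinations. Strong convergence will always mean convergence in norm from every starting point. We prove the following.

- Strong convergence depends only on the ratios of the total step sizes given to the $A_i$. For (3) there is one ratio, $(1-\beta)t/(\beta s)$. If $H$ is separable, the successful ratios form a $G_\delta$ set (Theorem 3.3).
- The step size of an angle-bounded mapping is irrelevant. If at most one $A_i$ fails to be angle-bounded, then all schemes converge strongly or none does (Theorem 3.4).
- For $m\ge2$ and $C=H=\ell^2$, every $G_\delta$ set of ratios occurs, with $A_2,\dots,A_m$ linear (Theorem 3.6).
- For $C=H$, a linear inverse strongly monotone operator is either angle-bounded, or it produces every $G_\delta$ set when paired with a suitable second mapping (Theorem 3.7).

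The last three statements are the main contribution, and the first serves as a reduction. We know of no earlier example in which strong convergence changes with the ratio.

The reduction compares a scheme with a differential equation. Such comparisons are familiar for small or vanishing steps [9, 16, 17, 18], and our estimates follow the pattern of the error estimates in [19]. The construction borrows from Hundal [10] the device of turning a vector into a new direction by many projections through small angles.

## 2. Preliminaries

The letters $c$ and $K$ denote positive constants that may change from line to line and do not depend on points or times. A mapping $A:C\to H$ is called

(i) *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$;

(ii) *$\alpha$-inverse strongly monotone* ($\alpha$-ism) if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in C$, that is, if $I-2\alpha A$ is nonexpansive;

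(iii) *angle-bounded at $z\in C$* if it is monotone and, for some $K$ and all $x,y\in C$,

$$\langle Ay-Az,x-z\rangle\le K\big(\langle Ax-Az,x-z\rangle+\langle Ay-Az,y-z\rangle\big).$$

Condition (iii) is a weak form of the angle-boundedness of Brézis and Browder [20]. The gradient of a convex function $f$ satisfies it at every $z$ with $K=1$. Indeed, $z$ minimizes $g=f-\langle\nabla f(z),\cdot\rangle$, so

$$\langle\nabla g(y),x-y\rangle\le g(x)-g(y)\le g(x)-g(z)\le\langle\nabla g(x),x-z\rangle.$$

For a linear monotone operator $B$ on $H$, put $q(x)=\langle Bx,x\rangle$. By scaling, (iii) is then equivalent to the condition of Amann [21]:

$$|\langle Bx,y\rangle|\le K\sqrt{q(x)q(y)}\quad\text{for all }x,y\in H.\tag{4}$$

For an $\alpha$-ism mapping $A$ and $0<s<2\alpha$, put $U_s=P_C(I-sA)$ and $G_s=(I-U_s)/s$. The zeros of $G_s$ are the points of $\Omega[VI(C,A)]$. The characterization of $P_C$ gives

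$$\langle G_sx-Ax,v-U_sx\rangle\le0\quad\text{for all }x,v\in C.\tag{5}$$

**Lemma 2.1.** *Let $s,t\in(0,2\alpha)$ and put $c_s=s-s^2/(4\alpha)$, so that $c_s>s/2$. Then $G_s$ is $c_s$-ism. For $g=G_sx$ and $h=G_ty$,*

$$\langle g-h,x-y\rangle\ge c_s\|g\|^2+c_t\|h\|^2-K\|g\|\|h\|.$$

*Proof.* Put $d=Ax-Ay$ and $v=sg-th$. Two applications of (5) give $\langle g-h-d,x-y-v\rangle\ge0$. Hence

$$\langle g-h,x-y\rangle\ge\langle g-h,v\rangle+\alpha\|d\|^2-\langle d,v\rangle\ge\langle g-h,v\rangle-\|v\|^2/(4\alpha).$$

Expanding gives the inequality. For $s=t$ the right side equals $c_s\|g-h\|^2$. □

Write $U_{i,s}$ and $G_{i,s}$ for the mappings associated with $A_i$. For $w\in(0,\infty)^m$ put

$$G_i=G_{i,\alpha_i},\qquad G^w=\sum_iw_iG_i,\qquad r(x)^2=\sum_i\|G_ix\|^2.$$

If $C=H$, then $G_i=A_i$. The mapping $G^w$ is a positive multiple of $I-T$ with $T:C\to C$ nonexpansive. So $u'=-G^wu$ has a unique solution in $C$ for each initial point, and its solution operators are nonexpansive [22, Chapter I]. For $z\in\Omega$, Lemma 2.1 gives $\frac{d}{dt}\|u-z\|^2\le-c\,r(u)^2$. Hence

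$$\int_0^\infty r(u(t))^2\,dt<\infty.\tag{6}$$

We say that *the flow of $G$ converges strongly* if every trajectory of $u'=-Gu$ in $C$ converges in norm. Put

$$\mathcal E=\{w\in(0,\infty)^m:\text{the flow of }G^w\text{ converges strongly}\}.$$

This set is invariant under positive scaling. For two mappings $A,B$ we write $E(A,B)=\{\rho>0:(1,\rho)\in\mathcal E\}$.

**Lemma 2.2.** *Let $G,G'$ be Lipschitz monotone mappings whose flows leave $C$ invariant, and let $z\in C$ satisfy $Gz=0$. Suppose that for some $\theta\in(0,1]$ and all $x,y\in C$,*

$$\langle G'y-\theta Gx,\;y-z-\theta(x-z)\rangle\ge-K\langle Gx,x-z\rangle.$$

*If the flow of $G'$ converges strongly, then so does the flow of $G$.*

*Proof.* Translate so that $z=0$. Along a trajectory $u$ of $G$, the function $\|u\|^2$ decreases to a limit $\ell$. Let $v$ be the trajectory of $G'$ with $v(t_0)=\theta u(t_0)\in C$. Then

$$\tfrac d{dt}\|v-\theta u\|^2\le2K\langle Gu,u\rangle=-K\tfrac d{dt}\|u\|^2.$$

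So $\|v(t)-\theta u(t)\|^2\le K(\|u(t_0)\|^2-\ell)$ for $t\ge t_0$. Since $v$ converges and this bound tends to $0$ as $t_0\to\infty$, the trajectory $u$ is Cauchy. □

**Lemma 2.3.** *Let $A$ be $\alpha$-ism and angle-bounded at $z\in\Omega[VI(C,A)]$. Put $D(x)=\langle G_\alpha x,x-z\rangle$. Then $\langle G_\alpha y,x-z\rangle\le K(D(x)+D(y))$ for all $x,y\in C$.*

*Proof.* Put $\tilde A=A-Az$, $g=G_\alpha x$, $h=G_\alpha y$, $\hat x=U_\alpha x$ and $\hat y=U_\alpha y$. By (5) with $v=z$,

$$\begin{aligned}D(x)&\ge\alpha\|g\|^2+\langle\tilde Ax,x-z\rangle-\alpha\langle\tilde Ax,g\rangle+\langle Az,\hat x-z\rangle\\&\ge\tfrac\alpha2\|g\|^2+\tfrac12\langle\tilde Ax,x-z\rangle+\langle Az,\hat x-z\rangle.\end{aligned}$$

The three terms in the last line are nonnegative. So each of them, and also $\|\tilde Ax\|^2$, is at most $KD(x)$. The same holds for $y$. Using (5) at $y$ with $v=\hat x$, we obtain

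$$\begin{aligned}\langle h,x-z\rangle&\le D(y)+\langle Ay,\hat x-\hat y\rangle+\alpha\langle h,g\rangle\\&\le D(y)+\langle\tilde Ay,x-z\rangle+\alpha\|\tilde Ay\|(\|g\|+\|h\|)+\langle Az,\hat x-z\rangle+\alpha\langle h,g\rangle.\end{aligned}$$

By angle-boundedness and the preceding bounds, every term is at most $K(D(x)+D(y))$. □

**Lemma 2.4.** *Let $B$ be a linear $\alpha$-ism operator on $H$ that is not angle-bounded. Let $M$ be a closed subspace of finite codimension and let $\bar\gamma>0$. Then there are orthogonal vectors $x,y\in M$ and $\gamma\in(0,\bar\gamma]$ such that*

$$q(x)=q(y)=\gamma,\qquad\langle Bx,y\rangle=-\langle By,x\rangle=1,\qquad q(y/\|y\|)\le\gamma^2/\alpha.$$

*Proof.* Put $|x|_q=\sqrt{q(x)}$. Since $I-2\alpha B$ and its adjoint are nonexpansive,

$$\|Bx\|,\ \|B^*x\|\le\alpha^{-1/2}|x|_q.\tag{7}$$

We first show that (4) fails on $M$. Suppose that it holds there. By (7), the form $\langle Bx,y\rangle$ is separately continuous for the seminorm $|\cdot|_q$. So (4) also holds on the $|\cdot|_q$-closure $M_1$ of $M$ in $H$. Choose a finite-dimensional complement $M_2$ of $M_1$ and write $x=x_1+x_2$ accordingly. The quotient seminorm on $H/M_1$ is a norm, so $\|x_2\|\le K|x|_q$, and hence $|x_1|_q\le K|x|_q$. Now (7) and

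$$\langle Bx,y\rangle=\langle Bx_1,y_1\rangle+\langle Bx_1,y_2\rangle+\langle x_2,B^*y\rangle$$

give (4) on $H$, a contradiction.

The symmetric part of the form is bounded by $|x|_q|y|_q$. Hence its skew part $[x,y]=\frac12(\langle Bx,y\rangle-\langle By,x\rangle)$ satisfies $|[x,y]|>|x|_q|y|_q/\bar\gamma$ for some $x,y\in M$. These vectors span a plane. The form $q$ is positive definite on it, since otherwise (7) would make the skew part vanish there.

Choose a basis $x',y'$ of this plane that is orthogonal in $H$ and orthonormal for $q$. The determinant of the change of basis gives $|[x',y']|\ge|[x,y]|/(|x|_q|y|_q)>1/\bar\gamma$. Rescaling both vectors by the same factor, and interchanging them if necessary, gives the required equalities. Finally, $1=\langle Bx,y\rangle\le\sqrt{\gamma/\alpha}\,\|y\|$ gives the last inequality. □

**Lemma 2.5.** *For each $k\in(0,1)$ there is a positively homogeneous $\frac{1-k}3$-ism mapping $\varphi_k:\mathbb R^2\to\mathbb R^2$ such that*

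$$\varphi_k(a,b)=(a,-ka^2/b)\quad\text{whenever }|a|\le b\text{ and }b>0.$$

*Proof.* Let $\Gamma=\{|a|\le b\}$, and let $\varphi$ be given on $\Gamma$ by this formula, with $\varphi(0)=0$. At an interior point put $\tau=a/b$. The Jacobian $J$ of $\varphi$ satisfies

$$\langle Jv,v\rangle=(1-k)v_1^2+k(v_1-\tau v_2)^2,\qquad\|Jv\|^2\le3v_1^2+2k(v_1-\tau v_2)^2.$$

So $\langle Jv,v\rangle\ge\alpha\|Jv\|^2$ with $\alpha=(1-k)/3$, and $I-2\alpha\varphi$ is nonexpansive on $\Gamma$. Take $\varphi_k=\big(I-(I-2\alpha\varphi)P_\Gamma\big)/(2\alpha)$. □

## 3. Main results

A *scheme* $W:C\to C$ and its *step vector* $w(W)\in[0,\infty)^m$ are obtained by finitely many applications of the following rules.

- The identity is a scheme with step vector $0$.
- If $W$ is a scheme and $0<s<2\alpha_i$, then $U_{i,s}W$ is a scheme. Its step vector is $w(W)$ with $s$ added to the $i$-th entry.
- If $W,W'$ are schemes and $0<\lambda<1$, then $(1-\lambda)W+\lambda W'$ is a scheme with step vector $(1-\lambda)w(W)+\lambda w(W')$.

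**Algorithm 3.1.** *Select a scheme $W$ with $w(W)\in(0,\infty)^m$ and a point $x_0\in C$. Compute $x_{n+1}=Wx_n$ for $n\ge0$.*

**Remark 3.2.** The iteration (3) has step vector $(\beta s,(1-\beta)t)$. Sequential, parallel and string-averaging methods are all included, and every ray in $(0,\infty)^m$ contains a step vector. The mapping $W$ is averaged and has fixed point set $\Omega$, so $\{x_n\}$ converges weakly to a point of $\Omega$ [23].

**Theorem 3.3.** *Algorithm 3.1 converges strongly for every $x_0\in C$ if and only if $w(W)\in\mathcal E$. If $H$ is separable, then $\mathcal E$ is a $G_\delta$ set.*

*Proof.* Put $w=w(W)$. We divide the proof into four steps.

**Step 1.** *An inequality for one iteration.*

Index by $\nu$ the occurrences $U_\nu=U_{i(\nu),s_\nu}$ in the formula for $W$. Let $p_\nu>0$ be the product of the convex coefficients applied after that occurrence. Let $x^\nu$ be the point at which it is evaluated in computing $Wx$. Put

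$$g_\nu=G_{i(\nu),s_\nu}x^\nu,\qquad R(x)^2=\sum_\nu\|g_\nu\|^2.$$

Induction on the formula gives

$$Wx=x-\sum_\nu p_\nu s_\nu g_\nu,\qquad w_i=\sum_{i(\nu)=i}p_\nu s_\nu,\qquad\|x^\nu-x\|+\|Wx-x\|\le KR(x).$$

For $y\in C$, the same induction and the convexity of $\|\cdot\|^2$ give

$$\|Wx-y\|^2\le\|x-y\|^2+\sum_\nu p_\nu\big(\|U_\nu x^\nu-y\|^2-\|x^\nu-y\|^2\big).$$

Put $h_\nu=G_{i(\nu)}y$. By Lemma 2.1, the term in parentheses is at most

$$-2s_\nu\langle h_\nu,x^\nu-y\rangle-s_\nu(2c_{s_\nu}-s_\nu)\|g_\nu\|^2+K\|g_\nu\|\|h_\nu\|.$$

Since $2c_s>s$, replacing $x^\nu$ by $x$ yields

$$\|Wx-y\|^2\le\|x-y\|^2-2\langle G^wy,x-y\rangle-cR(x)^2+KR(x)r(y).\tag{8}$$

Taking $y\in\Omega$ shows that $\sum_nR(x_n)^2<\infty$ along every orbit.

**Step 2.** *Orbits and trajectories stay close.*

Let $\{x_n\}_{n\ge n_0}$ be an orbit and let $x(t)$ be its piecewise linear interpolation. Let $u$ be the trajectory of $G^w$ with $u(n_0)=x_{n_0}$. For $n<t<n+1$, take $x=x_n$ and $y=u(t)$ in Step 1. Lemma 2.1 and $\|x(t)-x^\nu\|\le KR(x_n)$ give

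$$\begin{aligned}\tfrac12\tfrac d{dt}\|x(t)-u\|^2&=-\sum_\nu p_\nu s_\nu\langle g_\nu-h_\nu,x(t)-u\rangle\\&\le-c\,r(u)^2+KR(x_n)r(u)+KR(x_n)^2\le KR(x_n)^2.\end{aligned}$$

The derivative of $\|x(t)-u\|^2$ can also be written as

$$\|x_{n+1}-u\|^2-\|x_n-u\|^2+2\langle G^wu,x(t)-u\rangle+\big(2(t-n)-1\big)\|x_{n+1}-x_n\|^2.$$

The last term has integral zero over $[n,n+1]$. By (8), the sum of the other terms is at most $-cR(x_n)^2+KR(x_n)r(u)\le Kr(u)^2$. Therefore

$$\sup_{n\ge n_0}\|x_n-u(n)\|^2\le K\min\Big\{\sum_{n\ge n_0}R(x_n)^2,\ \int_{n_0}^\infty r(u)^2\,dt\Big\}.\tag{9}$$

**Step 3.** *The equivalence.*

Suppose that the flow converges strongly. By Step 1 and (9), the tails of any orbit are arbitrarily close to convergent sequences. So the orbit is Cauchy.

Conversely, suppose that all orbits converge, and let $u$ be a trajectory. Start an orbit at $u(n_0)$ with $n_0$ large. Then (6) and (9) show in the same way that $\{u(n)\}$ is Cauchy. By (6), the oscillation of $u$ on $[n,n+1]$ tends to zero. So $u$ converges.

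**Step 4.** *The set $\mathcal E$ is $G_\delta$.*

The distance from $u(t)$ to each point of $\Omega$ is nonincreasing. Together with (6), this shows that $u$ converges in norm if and only if $\inf_t\operatorname{dist}(u(t),\Omega)=0$. This infimum is a $1$-Lipschitz function of $u(0)$, so it suffices to test a countable dense set of initial points. For fixed $u(0)$ and $k$, the condition $\inf_t\operatorname{dist}(u(t),\Omega)<1/k$ is open in $w$, because $u(t)$ depends continuously on $w$. □

We next identify mappings whose step sizes do not matter. The idea is to compare a trajectory for one step vector with a shrunken copy of a trajectory for another.

**Theorem 3.4.** *Let $z\in\Omega$ and $J\subset\{1,\dots,m\}$. Suppose that $A_i$ is angle-bounded at $z$ for every $i\in J$. If $w,w'\in(0,\infty)^m$ agree outside $J$, then $w\in\mathcal E$ if and only if $w'\in\mathcal E$. In particular, if $J$ omits at most one index, then $\mathcal E=\emptyset$ or $\mathcal E=(0,\infty)^m$.*

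*Proof.* Translate so that $z=0$, and put $D_i(x)=\langle G_ix,x\rangle\ge0$. For $i\notin J$ and $0<\theta\le1$, monotonicity gives

$$\begin{aligned}\langle G_iy-\theta G_ix,y-\theta x\rangle&=\theta\langle G_iy-G_ix,y-x\rangle+(1-\theta)D_i(y)-\theta(1-\theta)D_i(x)\\&\ge-D_i(x).\end{aligned}$$

For $i\in J$, Lemma 2.3 gives

$$\langle w_i'G_iy-\theta w_iG_ix,y-\theta x\rangle\ge w_i'D_i(y)-\theta K(w_i+w_i')\big(D_i(x)+D_i(y)\big).$$

For small $\theta$ the right side is at least $-w_i'D_i(x)$. Summing over $i$ verifies the hypothesis of Lemma 2.2 with $G=G^w$ and $G'=G^{w'}$. The roles of $w$ and $w'$ can be interchanged. The last assertion follows by scaling $w'$. □

We now construct problems with a prescribed set $\mathcal E$. Let $m\ge2$ and $\Pi=(0,\infty)^{m-1}$, with points $\rho=(\rho_2,\dots,\rho_m)$. Let

$$X=X_1\oplus X_2\oplus\cdots\cong\ell^2,$$

where each $X_j$ is a copy of $\mathbb R^{4m-3}$ with coordinates $b_0$ and $a_{i1},a_{i2},b_{i1},b_{i2}$ for $2\le i\le m$. Given $\gamma_j>0$, let $L_{j,i}$ be the linear operator that acts on the pair $(a_{i1},a_{i2})$ of $X_j$ by the matrix

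$$\begin{pmatrix}\gamma_j&-1\\1&\gamma_j\end{pmatrix}$$

and annihilates all other coordinates. The free choices in the next statement will be needed for Theorem 3.7.

**Proposition 3.5.** *Let $E\subset\Pi$ be a $G_\delta$ set. There are numbers $\bar\gamma_j\in(0,1]$ with the following property. Given $\gamma_j\in(0,\bar\gamma_j]$ and $\bar\omega_j>0$, there exist $\omega_j\in(0,\bar\omega_j]$, $\delta_j>0$ and a positively homogeneous $1$-ism mapping $A:X\to X$ with $A^{-1}(0)=\{0\}$ such that the flow of*

$$F^\rho=A+\sum_{i=2}^m\rho_iB_i+\rho_2\Delta,\qquad B_i=\sum_j\omega_jL_{j,i},$$

*converges strongly if and only if $\rho\in E$. Here $\Delta$ is any diagonal operator whose entries on $X_j$ lie in $[0,\delta_j]$.*

*Proof.* A unit vector will travel through $X_1,X_2,\dots$. In each block it is turned, almost without loss of norm, into a direction that records $\rho$. A projection then shortens it or leaves it unchanged, according to that direction, and it is passed on to the next block.

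**Step 1.** *Encoding $E$ by cones.*

Put $\kappa=(3m-2)^{-1/2}$ and $\chi(t)=1/(2+2t^2)$. Define two unit vectors of $\mathbb R^{4m-3}$ by

$$\begin{aligned}e:&\quad b_0=a_{i1}=b_{i1}=b_{i2}=\kappa,\quad a_{i2}=0;\\ o(\rho):&\quad b_0=\kappa,\quad a_{i1}=a_{i2}=0,\quad b_{i1}=\kappa\sqrt{\tfrac32+\chi(\rho_i)},\quad b_{i2}=\kappa\sqrt{\tfrac32-\chi(\rho_i)}.\end{aligned}$$

The mapping $o$ is a homeomorphism of $\Pi$ onto its image. For a proper open subset $O$ of $\Pi$, let $\Lambda_O$ be the closed convex cone generated by $o(\Pi\setminus O)$, and put

$$\mu_O(\rho)=\|P_{\Lambda_O}o(\rho)\|.$$

This function is continuous and equals $1$ outside $O$. It is less than $1$ on $O$. Indeed, for $\rho\in O$ there is $\sigma<1$ with $\langle o(\rho'),o(\rho)\rangle\le\sigma$ for all $\rho'\notin O$. The functional $x\mapsto\langle x,o(\rho)\rangle-\sigma b_0(x)/\kappa$ is then nonpositive on $\Lambda_O$ and positive at $o(\rho)$. So $o(\rho)\notin\Lambda_O$.

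Write $E=\bigcap_kO_k$ with $O_k$ open and decreasing. Choose proper continuous functions $f_k:O_k\to[0,\infty)$. For each $k$ and each integer $l\ge0$, consider the open set $O=\{l-1<f_k<l+2\}$, which may be empty. List it a finite number $N\ge1$ of times, where $\mu_O^N\le\frac12$ on the compact set $\{l\le f_k\le l+1\}$.

Arrange all these entries in one sequence, with cones $\Lambda_j$ and functions $\mu_j$. For each $k$, a point belongs to at most three of the sets $O$. Therefore

$$\begin{cases}\prod_{j\ge j_0}\mu_j(\rho)=0\text{ for every }j_0,&\rho\in E,\\ \mu_j(\rho)=1\text{ for all large }j,&\rho\notin E.\end{cases}\tag{10}$$

**Step 2.** *The gates.*

Let $e_j$ and $o_j(\rho)$ be the copies of $e$ and $o(\rho)$ in $X_j$. Put $Y_j=X_1\oplus\dots\oplus X_j$ and $Q_j=(0,j]^{m-1}$.

Stage $j$ consists of finitely many *gates*. Each gate is a positively homogeneous, monotone, Lipschitz mapping of $X$ into $Y_j+\mathbb Re_{j+1}$ that vanishes on a specified closed convex cone $Z$. It has an input and an output, both of norm at most $1$. The first input is $e_j$, and each later input is the preceding output.

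(a) *The splitting gate* is $\Phi_j+\sum_i\rho_iL_{j,i}$. Here $\Phi_j$ acts by $\varphi_{k_j}$ on each pair $(a_{i\iota},b_{i\iota})$ of $X_j$, $\iota=1,2$, and all its other components are zero. The cone $Z$ consists of the points whose $a$-coordinates in $X_j$ vanish and whose $b$-coordinates in $X_j$ are nonnegative. The output is $o_j(\rho)$.

The trajectory of this gate from $e_j$ has $b_0=\kappa$ and

$$(a_{i1},a_{i2})=\kappa\exp\big(-(1+\gamma_j\rho_i)t\big)(\cos\rho_it,-\sin\rho_it),\qquad b_{i\iota}^2=\kappa^2+2k_j\int_0^ta_{i\iota}^2.$$

Since $|a_{i\iota}|\le\kappa\le b_{i\iota}$, the formula of Lemma 2.5 applies along it, and its inner product with $e_j$ is nonnegative. It converges as $t\to\infty$, uniformly in $\rho$. We have

$$2\int_0^\infty\exp(-2t)\cos^2(\rho_it)\,dt=\tfrac12+\chi(\rho_i),$$

and the corresponding integral with $\sin^2$ equals $\frac12-\chi(\rho_i)$. We can therefore choose $k_j$ near $1$ and $\bar\gamma_j$ small so that the limit is within $2^{-j-2}$ of $o_j(\rho)$ for all $\rho\in Q_j$ and $\gamma_j\le\bar\gamma_j$.

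(b) *The testing gate* is $I-P_Z$ with $Z=\{x:P_{X_j}x\in\Lambda_j\}$. Its output is $P_Zo_j(\rho)$, which has norm $\mu_j(\rho)$.

(c) There are $N=N_j$ *transfer gates* $I-P_Z$, one for each $l=1,\dots,N$, with

$$Z=\Big\{x:\langle x,e_{j+1}\rangle\ge0,\ \ \|P_{Y_j}x\|\le\tan\Big(\frac\pi2-\frac{l\pi}{2N}\Big)\langle x,e_{j+1}\rangle\Big\}.$$

Each output is the projection of the input. It is turned through the angle $\pi/(2N)$ towards $e_{j+1}$. So the last output is $\cos^N(\pi/2N)\,\mu_j(\rho)e_{j+1}$. Choose $N$ with $\cos^N(\pi/2N)\ge1-2^{-j-2}$. The last cone is

$$Z_j^*=\{x:P_{Y_j}x=0,\ \langle x,e_{j+1}\rangle\ge0\}.$$

(d) *The cleaning gate* is $I-P_{Z_j^*}+\rho_2\Delta_j$, with cone $Z_j^*$. Here $\Delta_j$ is any diagonal operator supported on $X_j$ with entries in $[0,1]$. Its input is stationary and is also its output.

The trajectory of a gate $I-P_Z$ from $x$ is $P_Zx+\exp(-t)(x-P_Zx)$. We claim that

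$$\textit{the trajectory of each gate from its input lies in the cones of all earlier gates.}\tag{11}$$

Every cone of a stage $j'$ contains $Z_{j'}^*$. The trajectories of stage $j$ lie in $X_j+\mathbb Re_{j+1}$ and have nonnegative inner product with $e_j$. So they lie in $Z_{j'}^*$ for all $j'<j$.

Within stage $j$, the testing trajectory is a segment with both ends in the splitting cone. Along the later trajectories, the $X_j$-component is a nonnegative multiple of the testing output, so it lies in the splitting and testing cones. The transfer cones are nested. This proves (11).

**Step 3.** *The speeds.*

Number all gates consecutively as $F_1^\rho,F_2^\rho,\dots$. The part $F_l^0$ that does not involve $\rho$ is $\lambda_l$-ism for some $\lambda_l\in(0,1]$. Choose $\eta_l>0$ whose sum over stage $j$ is $2^{-j-2}$.

Now choose positive numbers $\varepsilon_1,\tau_1,\varepsilon_2,\tau_2,\dots$, in this order, so that the following conditions hold whenever gate $l$ belongs to stage $j$ and $\rho\in Q_j$.

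(i) We have $\varepsilon_l\le2^{-l}\lambda_l$, and $\varepsilon_l\le\bar\omega_j$ if $l$ is a splitting gate.

(ii) We have $\tau_l\ge1/(\varepsilon_l\eta_l^2)$. At time $\tau_l$, the trajectory of $\varepsilon_lF_l^\rho$ from its input is within $\eta_l$ of its limit.

(iii) We have $\sum_{l'>l}\varepsilon_{l'}\|F_{l'}^\rho x\|\le\eta_l\|x\|/\tau_l$ for all $x\in X$.

For (iii), require the term with index $l'$ to be at most $2^{-l'}\eta_l\|x\|/\tau_l$. This imposes finitely many upper bounds on each $\varepsilon_{l'}$. All choices can be made independently of the $\Delta_j$.

Put $A=\sum_l\varepsilon_lF_l^0$. Let $\omega_j$ and $\delta_j$ be the values of $\varepsilon_l$ for the splitting and cleaning gates of stage $j$. Then $F^\rho=\sum_l\varepsilon_lF_l^\rho$, with $\Delta=\sum_j\delta_j\Delta_j$.

Since $\sum_l\varepsilon_l/\lambda_l\le1$, the Cauchy–Schwarz inequality shows that $A$ is $1$-ism. If $Ax=0$, then $\langle F_l^0x,x\rangle=0$ for every $l$. Hence $x\in Z_j^*$ for every $j$, and $x=0$.

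**Step 4.** *Two estimates for the flow.*

Let $\Psi_t$ and $\Psi_t^l$ be the solution operators of $F^\rho$ and $\sum_{l'\le l}\varepsilon_{l'}F_{l'}^\rho$. They are nonexpansive and positively homogeneous. If gate $l$ belongs to stage $j$ and $\rho\in Q_j$, monotonicity and (iii) give

$$\|\Psi_{\tau_l}x-\Psi_{\tau_l}^lx\|\le\eta_l\|x\|.\tag{12}$$

By (11), the $\Psi^l$-trajectory from the input of gate $l$ is the trajectory of $\varepsilon_lF_l^\rho$ alone. Hence $\Psi_{\tau_l}$ sends the input to within $2\eta_l$ of the output, with an additional error $2^{-j-2}$ at the splitting gate.

Let $t_j\ge1$ be the sum of the $\tau_l$ over stage $j$. Adding these errors and the loss in (c) gives $\|\Psi_{t_j}e_j-\mu_j(\rho)e_{j+1}\|\le2^{-j}$. By homogeneity and nonexpansiveness,

$$\|\Psi_{t_j+\dots+t_k}e_j-\mu_j(\rho)\cdots\mu_k(\rho)e_{k+1}\|\le2^{1-j}\qquad(k\ge j,\ \rho\in Q_j).\tag{13}$$

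Next, let $l$ be the cleaning gate of stage $j$ and let $x\in Y_j$. The trajectory $u(t)=\Psi_t^lx$ stays in $Y_j+\mathbb Re_{j+1}$. So its distance $d(t)$ from $Z_j^*$ equals its distance from the ray $\mathbb R_+e_{j+1}$. The first $l$ gates vanish on this ray, so $d$ is nonincreasing. Also,

$$\tfrac d{dt}\|u\|^2\le-2\varepsilon_l\langle u-P_{Z_j^*}u,u\rangle=-2\varepsilon_l\,d(t)^2.$$

Thus $d(\tau_l)\le\eta_l\|x\|$ by (ii). With (12), we obtain for $x\in Y_j$ and $\rho\in Q_j$ that

$$\|\Psi_{\tau_l}x-ae_{j+1}\|\le2^{-j}\|x\|\quad\text{for some }a\in[0,\|x\|].\tag{14}$$

**Step 5.** *The flow converges strongly exactly for $\rho\in E$.*

Let $\rho\notin E$. By (10) and (13), for large $j$ the trajectory from $e_j$ passes within $1/8$ of each of the orthonormal vectors $e_{j+1},e_{j+2},\dots$, at times tending to infinity. It does not converge.

Let $\rho\in E$. By (10) and (13), $\lim_t\|\Psi_te_{j+1}\|\le2^{-j}$ for large $j$. Fix $x\in\bigcup_jY_j$. Then (14) gives $\lim_t\|\Psi_tx\|\le2^{1-j}\|x\|$ for all large $j$, so $\Psi_tx\to0$. Such points are dense and $\Psi_t$ is nonexpansive. Hence every trajectory converges to $0$. □

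**Theorem 3.6.** *Let $m\ge2$ and $C=H=\ell^2$. For a set $E\subset(0,\infty)^{m-1}$, the following are equivalent.*

*(a) There are inverse strongly monotone mappings $A_1,\dots,A_m$ with $\Omega\ne\emptyset$ such that $E=\{\rho:(1,\rho)\in\mathcal E\}$.*

*(b) $E$ is a $G_\delta$ set.*

*In (a) one can take all the mappings $1$-ism and positively homogeneous, with $A_2,\dots,A_m$ linear and $\Omega=\{0\}$.*

*Proof.* Theorem 3.3 shows that (a) implies (b). For the converse, apply Proposition 3.5 with $\bar\omega_j=\gamma_j/2$ and $\Delta=0$. Take $A_1=A$ and $A_i=B_i$ for $i\ge2$. Each $B_i$ is $1$-ism, because $\omega_j\gamma_j\ge\omega_j^2(1+\gamma_j^2)$. □

For two mappings, the linear one can be prescribed. The only obstruction is the one found in Theorem 3.4.

**Theorem 3.7.** *Let $C=H$, and let $B$ be a linear inverse strongly monotone operator on $H$.*

*(a) If $B$ is angle-bounded, then $E(A,B)$ is $\emptyset$ or $(0,\infty)$ for every inverse strongly monotone $A$ that has a zero in common with $B$.*

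*(b) If $B$ is not angle-bounded, then for every $G_\delta$ set $E\subset(0,\infty)$ there is a positively homogeneous $1$-ism mapping $A$ with $A^{-1}(0)=\{0\}$ and $E(A,B)=E$.*

*Proof.* Part (a) follows from Theorem 3.4. For (b), we use Proposition 3.5 with $m=2$.

**Step 1.** *A compression of $B$ has the required form.*

By Lemma 2.4, choose pairs $(x_n,y_n)$ inductively, each orthogonal to all earlier vectors and to their images under $B$ and $B^*$. Arrange that the pair with index $2j$ has parameter $\gamma_j\le\bar\gamma_j$, and that the unit vectors $z_j=y_{2j-1}/\|y_{2j-1}\|$ satisfy $q(z_j)\to0$.

Apply Proposition 3.5 with $\bar\omega_j=\min\{\|x_{2j}\|^{-2},\|y_{2j}\|^{-2}\}$, and call the resulting mapping $A_0$. To each coordinate vector of each $X_j$ assign one of the vectors $z_n$ with $q(z_n)\le\delta_j$, using no $z_n$ twice.

Define a linear map $V:X\to H$ as follows. Send the $b$-coordinate vectors to their assigned vectors. Send the two $a$-coordinate vectors of $X_j$, with assigned vectors $z$ and $z'$, to

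$$\sqrt{\omega_j}\,x_{2j}+\sqrt{1-\omega_j\|x_{2j}\|^2}\,z\quad\text{and}\quad\sqrt{\omega_j}\,y_{2j}+\sqrt{1-\omega_j\|y_{2j}\|^2}\,z'.$$

Then $V$ is an isometry, and $V^*BV=B_2+\Delta$ with $\Delta$ diagonal and with entries in $[0,\delta_j]$ on $X_j$.

Put $P=VV^*$, $Q=I-P$ and $A=VA_0V^*+Q$. This mapping is positively homogeneous and $1$-ism, and its only zero is $0$. The flow of $G'=A+\rho PBP$ is a copy of the flow of $F^\rho$ on $V(X)$, and it decays exponentially on $V(X)^\perp$. So it converges strongly exactly when $\rho\in E$.

**Step 2.** *Compression does not affect strong convergence.*

Let $B$ be $\alpha$-ism. Put $G=A+\rho B$ and $d=x-Py$. Then

$$\langle Gx-G'y,x-y\rangle\ge\|Q(x-y)\|^2+\rho\alpha\|Bd\|^2+\rho\,\Xi,$$

where $\Xi=\langle BPy,Qx\rangle-\langle Bx,Qy\rangle$. This last term has the two forms

$$\Xi=\langle Bx,Q(x-y)\rangle-\langle Bd,Qx\rangle=\langle BPy,Q(x-y)\rangle-\langle Bd,Qy\rangle.$$

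Young's inequality therefore gives

$$\langle Gx-G'y,x-y\rangle\ge-K\min\big\{\|Bx\|^2+\|Qx\|^2,\ \|BPy\|^2+\|Qy\|^2\big\}.$$

The two expressions in the minimum are at most $K\langle Gx,x\rangle$ and $K\langle G'y,y\rangle$, respectively. Lemma 2.2 with $\theta=1$ now applies in both directions. Hence $E(A,B)=E$. □

**Example 3.8.** Let $S$ be the right shift on $\ell^2$ and let $B=(I-S)/2$, which is $1$-ism. Condition (4) would place the numerical range of the complexification of $B$, and hence its spectrum, in a sector $|\operatorname{Im}\zeta|\le K\operatorname{Re}\zeta$. But the spectrum is a disc tangent to the imaginary axis at $0$. So Theorem 3.7(b) applies to $B$.

**Example 3.9.** Both alternatives in Theorem 3.4 occur. For $A_1=A_2=I$ on $H$, every scheme converges strongly. For the two sets $C_1,C_2$ of Hundal [10], the mappings $A_i=I-P_{C_i}$ are gradients and alternating projections fail to converge strongly. Hence $\mathcal E=\emptyset$.

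## 4. Consequences

We first return to (2), with the anchor removed and constant parameters.

**Corollary 4.1.** *Let $S_0:C\to C$ be nonexpansive, and let $A,B$ be gradients of convex functions that are $\alpha$-ism and $\alpha'$-ism. Suppose that $Fix(S_0)\cap\Omega[VI(C,A)]\cap\Omega[VI(C,B)]\ne\emptyset$. Put $S=(1-\sigma)I+\sigma S_0$. If*

$$x_{n+1}=\beta SP_C(x_n-sAx_n)+(1-\beta)SP_C(x_n-tBx_n)$$

*converges strongly from every point for one choice of $\sigma,\beta\in(0,1)$, $s\in(0,2\alpha)$ and $t\in(0,2\alpha')$, then it does so for every such choice.*

*Proof.* Take $A_1=I-S_0$, $A_2=A$ and $A_3=B$. Then $S=U_{1,\sigma}$, and the step vector is $(\sigma,\beta s,(1-\beta)t)$. Apply Theorems 3.3 and 3.4 with $J=\{2,3\}$. □

Without the gradient assumption the conclusion fails, already for $S_0=I$. The next result states this for common fixed points.

**Corollary 4.2.** *Let $T_2$ be a linear firmly nonexpansive operator on $\ell^2$ such that $I-T_2$ is not angle-bounded, for example the average of the identity and the shift.*

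*(a) For every $G_\delta$ set $\Lambda\subset(0,1)$ there is a firmly nonexpansive $T_1$ with $Fix(T_1)=\{0\}$ such that $((1-\lambda)T_1+\lambda T_2)^nx$ converges strongly for every $x$ if and only if $\lambda\in\Lambda$.*

*(b) For every set $N$ of positive integers there is a firmly nonexpansive $T_1$ with $Fix(T_1)=\{0\}$ such that $(T_1T_2^k)^nx$ converges strongly for every $x$ if and only if $k\in N$.*

*Proof.* A mapping $T$ is firmly nonexpansive exactly when $I-T$ is $1$-ism. The step vectors are $(1-\lambda,\lambda)$ and $(1,k)$. Apply Theorems 3.3 and 3.7 with $E=\{\lambda/(1-\lambda):\lambda\in\Lambda\}$ and $E=N$, respectively. □

Thus the successful weights may be a single number, a Cantor set, or exactly the irrational numbers in $(0,1)$. In a separable space they cannot be exactly the rational numbers, by Theorem 3.3 and Baire's theorem.

**Remark 4.3.** In Theorems 3.6 and 3.7(b), the constructed problem can be restricted to the closed unit ball. Indeed, the mappings are positively homogeneous, and each $I-sA_i$ leaves the ball invariant.

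**Remark 4.4.** Separability is needed in Theorem 3.3. Let $E$ be any proper subset of $(0,\infty)$. For each $\rho_0\notin E$, take the pair from Theorem 3.6 that fails only at $\rho_0$, and form the Hilbert direct sum of these pairs. Points with finitely many nonzero components are dense and the flows are nonexpansive. So the resulting pair has $E(A,B)=E$.

## 5. Conclusion

For inverse strongly monotone variational inequalities with a common solution, we have determined how strong convergence of constant-parameter projection schemes can depend on the parameters. Only the ratios of the total step sizes matter, and angle-bounded mappings do not enter these ratios. In $\ell^2$, the possible sets of successful ratios are exactly the $G_\delta$ sets. The independence of $\beta,s,t$ in the theorem of [6] is therefore an effect of the Halpern anchor. For linear operators on the whole space, angle-boundedness is exactly the condition under which a step size is always irrelevant. We do not have such a characterization for nonlinear mappings, and we have not treated parameters that vary with $n$.
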